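\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aeff}{A_{\mathrm{eff}}}

\title{The width of shallow neural networks for the effective conductance of worst-case random media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are common surrogates for quantities derived from PDEs with random coefficients, but little is known about when they need to be deep. We study this question for the effective conductance on a periodic grid with $n^d$ points, where $d\ge2$ and $n$ is a large power of two. Let the contrast $\kappa$ be bounded away from $1$, let $\epsilon$ be a small tolerance relative to the largest conductivity, and suppose that $D=\sqrt\kappa\log(1/\epsilon)\le n^{1/3}$. For the worst distribution of the coefficient field, the width that one hidden layer needs to reach root mean square error $\epsilon$ is $(\log n)^{\Theta(D)}$. The lower bound allows arbitrary weights and arbitrary locally bounded Borel activations, and ReLU networks attain the upper bound. A deep ReLU network needs only $O(n^dD(D+\log n))$ weights. Depth therefore gives a superpolynomial saving already at fixed contrast and accuracy $1/n$, where the shallow width is $n^{\Theta(\log\log n)}$.
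\end{abstract}

\section{Introduction}

In uncertainty quantification one evaluates a physical quantity for many realizations of the coefficient field of a PDE. Khoo, Lu and Ying \cite{KLY} proposed to replace the repeated solves by a neural network that takes the discretized field as its input. Their main example is the effective conductance $\Aeff(a)$, where each of the $N=n^d$ values of $a$ ranges freely over an interval with contrast $\kappa$. By unrolling gradient descent they represent $\Aeff$ with $O(N)$ nodes per layer and $O(\kappa n^2/\epsilon)$ layers. They compare this with the exponential size that general approximation theory gives for shallow networks. Their experiments in two dimensions, however, succeed with a single hidden layer. This leaves open whether depth is needed at all.

Much of the later theory concerns upper bounds. Deep networks can emulate sparse polynomial expansions \cite{SZ}, reduced basis solvers \cite{KPRS}, spectral iterations \cite{KLM} and numerical homogenization \cite{KMP}. Shallow networks are efficient when the coefficient has a summable expansion \cite{CGHL}, an assumption that does not hold uniformly in $n$ for the fields of \cite{KLY}. The standard lower bounds in operator learning concern the hardest operator in a smoothness class \cite{LS}, or the dimension of a linear output space \cite{LMK}. Neither kind applies to one given scalar quantity.

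In machine learning, on the other hand, the advantage of depth has been proved for a number of functions. The exponential separation of Eldan and Shamir \cite{ES} uses a distribution with unbounded support. Daniely \cite{Dan} and Safran, Reichman and Valiant \cite{SRV} treat bounded supports under a bound on the weights. Safran \cite{Saf} and Zhu and Ren \cite{ZR} need no such bound, and \cite{ZR} also allows arbitrary ridge functions. In these works the target is designed for the proof. Here the PDE dictates it, and it is monotone, concave and analytic. We know of no published superpolynomial lower bound for it.

Put $D=\sqrt\kappa\log(1/\epsilon)$. Assume that $n$ is a large power of two, $\epsilon$ is small, $\kappa$ is bounded away from $1$, and $D\le n^{1/3}$. Our contributions are the following.
\begin{itemize}
\item For $d\ge2$ we construct a random coefficient field on which every network with one hidden layer needs $(\log n)^{cD}$ neurons to reach root mean square error $\epsilon$. The weights are unrestricted, and every neuron may have its own locally bounded activation. For $d=1$ and large enough contrast the bound is $2^{cD}$.
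\item These exponents are sharp up to a constant factor, jointly in $n$, $\kappa$ and $\epsilon$.
\item The lower bound extends to shallow operator networks with continuous activations for the solution of the PDE, in the energy norm.
\end{itemize}
The hard field is strongly correlated, and its law depends on $n$, $\kappa$ and $\epsilon$. We claim no lower bound for independent coefficients, which are what the experiments of \cite{KLY} use.

The lower bound is the main result. Its proof follows the pattern of Razborov's bound for set disjointness \cite{Raz} and Sherstov's pattern matrix method \cite{She} (see also \cite{LZ}), which turn polynomial degree into matrix rank. We add two ingredients. One is a pair of multiscale microstructures that have different resistances but are hard to tell apart. The other is a low rank approximation of ridge sums that depends neither on the weights nor on the input dimension. The upper bounds combine standard tools, and we include them to show sharpness.

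Section~\ref{sec:problem} describes the problem. Section~\ref{sec:lower} states the lower bound and explains the idea. Section~\ref{sec:upper} constructs networks, and Section~\ref{sec:concl} concludes. The lower bound is proved in full in the supplementary material.

\section{The parametric PDE problem}\label{sec:problem}

\subsection{Effective conductance}

We use the discretization in \cite{KLY} of the periodic problem $-\nabla\cdot(a(\nabla u+\xi))=0$, where $\xi\in\R^d$ is a unit vector. Throughout, $n$ is a power of two, $\mathbb T=(\Z/n\Z)^d$ and $N=n^d$. We scale the largest conductivity to $1$, so the admissible fields form the cube
\[
\mathcal A=[1/\kappa,1]^{\mathbb T}.
\]
For an edge $e=(x,x+e_i)$ write $a_e=(a_x+a_{x+e_i})/2$, $\xi_e=\xi_i$ and $(\nabla u)_e=u_{x+e_i}-u_x$. Functions on edges carry the inner product $\langle f,g\rangle=N^{-1}\sum_ef_eg_e$ and its norm $\|\cdot\|$, and $a$ acts on them by multiplication. Then
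\begin{equation}\label{eq:A}
\Aeff(a)=\min_{u\in\R^{\mathbb T}}\langle\nabla u+\xi,\,a(\nabla u+\xi)\rangle\in[1/\kappa,1].
\end{equation}
We denote a minimizer by $u_a$. The results are expressed through
\[
D=\sqrt\kappa\,\log(1/\epsilon),\qquad
\Lambda=\begin{cases}2,&d=1,\\ \log n,&d\ge2.\end{cases}
\]

\subsection{Shallow networks}

Let $\mathcal R_W$ be the set of ridge sums
\[
h(a)=\sum_{i=1}^Wg_i(w_i\cdot a),
\]
where $w_i\in\R^{\mathbb T}$ and the $g_i:\R\to\R$ are locally bounded Borel functions. It contains every network with one hidden layer of $W$ neurons and any of the usual activations. The network used for the two-dimensional experiments in \cite{KLY} has one convolutional layer, sum-pooling and a linear output. With $K$ channels it lies in $\mathcal R_{KN}$.

\section{Theoretical limits of shallow neural-network representation}\label{sec:lower}

We will show that the response of a shallow network to a change in the composition of a composite is too smooth to follow the true conductance.

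\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $\kappa_0>1$. If $d=1$, assume that $\kappa_0$ exceeds a sufficiently large absolute constant. There are $c,\epsilon_0,n_0>0$, depending only on $d$ and $\kappa_0$, with the following property. Let $n$ be a power of two and suppose that
\begin{equation}\label{eq:range}
n\ge n_0,\qquad\kappa\ge\kappa_0,\qquad0<\epsilon\le\epsilon_0,\qquad D\le n^{1/3}.
\end{equation}
Then for every unit vector $\xi$ there is a probability law $\mu$ on $\mathcal A$ such that
\[
\|h-\Aeff\|_{L^2(\mu)}>\epsilon\qquad\text{for all }h\in\mathcal R_W\text{ with }W\le\Lambda^{cD}.
\]
\end{theorem}

The bound passes to the solution itself. The next statement covers the operator networks of Chen and Chen \cite{CC} with continuous activations, whatever the trunk network is. Unlike bounds based on the dimension of the output space, it remains informative for $W>N$.

\begin{corollary}
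In the setting of Theorem~\ref{thm:lower}, let $\hat u_a=\sum_{i=1}^Wg_i(w_i\cdot a)\psi_i$ with continuous $g_i$ and arbitrary $\psi_i\in\R^{\mathbb T}$. If $2W+1\le\Lambda^{cD}$, then $\E_\mu\|\nabla\hat u_a-\nabla u_a\|^2\ge\epsilon^2$.
\end{corollary}

\begin{proof}
We have $\Aeff(a)=\langle a\xi,\xi+\nabla u_a\rangle$. Hence $h(a)=\langle a\xi,\xi+\nabla\hat u_a\rangle$ differs from $\Aeff(a)$ by at most $\|\nabla\hat u_a-\nabla u_a\|$. It is a linear function plus $W$ terms of the form $g(w\cdot a)\,v\cdot a$. If $G'=g$, such a term is the uniform limit on $\mathcal A$ of $[G((w+sv)\cdot a)-G(w\cdot a)]/s$ as $s\to0$. Thus $h$ lies in the uniform closure of $\mathcal R_{2W+1}$.
\end{proof}

We now sketch the proof of Theorem~\ref{thm:lower} for $d\ge2$ and high contrast.

The medium is a grid of wires with a switch at every crossing. The switches draw a pattern at one length scale, chosen at random among about $\log n$ scales. In patterns of type $0$ the current gets through, and in patterns of type $1$ it is blocked. A set of $j$ switches has the same law under both types at all but $j-1$ of the scales.

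We put many independent strips in series, each of type $1$ with probability $p$. The mean conductance then behaves like $1/(1+\kappa p)$. Its pole is so close to $[0,1]$ that a polynomial in $p$ needs degree of order $D$ to approximate it within $\epsilon$.

Next we write the field as the sum of two fields, arranged so that neither summand alone says anything about the switches. A network becomes a matrix indexed by the two summands. After a little smoothing, a shallow network of width $W$ is close to a matrix of rank polynomial in $W$. Because the scale is hidden, the mean of such a matrix stays polynomially bounded for all complex $p$ in a disc of radius about $\log n$. It can therefore be approximated on $[0,1]$ with degree about $\log(W/\epsilon)/\log\log n$. Comparing the two degrees gives $\log W\gtrsim D\log\log n$.

\section{Network architectures and matching bounds}\label{sec:upper}

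This section shows that the exponent in Theorem~\ref{thm:lower} has the right order, and that deep networks avoid it.

\begin{theorem}\label{thm:upper}
There is $C=C(d)$ such that the following hold for every power of two $n\ge8$, every $\kappa>1$, every $0<\epsilon\le1/2$ and every unit vector $\xi$.
\begin{enumerate}
\item[(i)] For each law $\mu$ on $\mathcal A$, a ReLU network with one hidden layer of at most $\Lambda^{CD}$ neurons approximates $\Aeff$ within $\epsilon$ in $L^2(\mu)$.
\item[(ii)] With $N\Lambda^{CD}$ neurons the error can be made at most $\epsilon$ on all of $\mathcal A$.
\item[(iii)] A deep ReLU network with at most $CND(D+\log n)$ nonzero weights has error at most $\epsilon$ on all of $\mathcal A$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} shows three consequences of the two theorems. In the last two rows, the single-layer convolutional architecture of \cite{KLY} needs superpolynomially many channels.

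\begin{table}[ht]
\centering
\caption{Cost of root mean square error $\epsilon$ under the worst law, for $d\ge2$ and $n\to\infty$. A fixed $\kappa$ exceeds $1$, and a fixed $\epsilon$ is small.}\label{tab}
\begin{tabular}{llll}
\hline
$\kappa$&$\epsilon$&Width, one hidden layer&Weights, deep network\\
\hline
fixed&fixed&$(\log n)^{\Theta(1)}$&$O(N\log n)$\\
fixed&$1/n$&$n^{\Theta(\log\log n)}$&$O(N\log^2n)$\\
$\sqrt n$&fixed&$\exp\Theta(n^{1/4}\log\log n)$&$O(N\sqrt n)$\\
\hline
\end{tabular}
\end{table}

\subsection{A polynomial approximation}

Let $\Gamma$ be the orthogonal projection onto gradients, and put $b=1-a$. We apply Chebyshev acceleration to the series behind the Fourier method of Moulinec and Suquet \cite{MS}.

\begin{lemma}\label{lem:poly}
For $q=\lceil\sqrt\kappa\log(4/\epsilon)\rceil$ there are numbers $|\gamma_j|\le3^q$ such that
\[
A_q(a)=1-\sum_{j=0}^q\gamma_j\langle\xi,b(\Gamma b)^j\xi\rangle
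\]
is within $\epsilon/2$ of $\Aeff$ on $\mathcal A$. The absolute row sums of $\Gamma$ are at most $C\Lambda$.
\end{lemma}

\begin{proof}
Put $B=\Gamma b\Gamma$ and $f=\Gamma b\xi$. The spectrum of $B$ lies in $[0,b_0]$, where $b_0=1-1/\kappa$. Since $\Gamma\xi=0$, minimizing \eqref{eq:A} gives
\[
\Aeff=1-\langle\xi,b\xi\rangle-\langle f,(1-B)^{-1}f\rangle,
\]
and the last inner product is at most $1$. Let $P(y)=T_q(y/b_0)/T_q(1/b_0)$, with $T_q$ the Chebyshev polynomial. Since $1/b_0\ge\cosh\kappa^{-1/2}$, we have $|P|\le2e^{-q/\sqrt\kappa}\le\epsilon/2$ on $[0,b_0]$. So replacing $(1-y)^{-1}$ by the polynomial $(1-P(y))/(1-y)$ costs at most $\epsilon/2$. The absolute coefficients of $T_q$ sum to at most $3^q$. The same holds for $P$, because $T_q(1/b_0)\ge b_0^{-q}$. The coefficients of $(1-P)/(1-y)$ are tail sums of those of $P$, which gives the first claim.

For $d=1$, $\Gamma$ subtracts the mean, so its row sums are at most $2$. In general $\Gamma=\int_0^\infty\nabla e^{s\Delta}\nabla^*\,ds$ with $\Delta=-\nabla^*\nabla$. The heat kernel on $\Z$ is unimodal with maximum at most $C(1+s)^{-1/2}$. By taking products and periodizing, the convolution kernel of $\nabla_ie^{s\Delta/2}$ has $\ell^1$ norm at most $C(1+s)^{-1/2}$. The integrand therefore has row sums at most $C/(1+s)$. For $s\ge n^3$ we use instead the bound $C\sqrt Ne^{-16s/n^2}$ given by the spectral gap. Integration gives $C\log n$.
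\end{proof}

\subsection{Construction of the networks}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:poly}, $A_q$ is a polynomial of degree at most $q+1=O(D)$ in the variables $b_x\in[0,1]$, and its absolute coefficients sum to at most $\Lambda^{CD}$. For independent uniform signs $s_i$,
\[
b_{x_1}\cdots b_{x_j}=\frac{j^j}{j!}\,\E\Big[s_1\cdots s_j\Big(\frac1j\sum_{i=1}^js_ib_{x_i}\Big)^j\Big].
\]
For $|y|\le1$ we have $y=y_+-(-y)_+$ and
\[
y^j=j(j-1)\int_0^1\big[(y-\tau)_++(-1)^j(-y-\tau)_+\big]\tau^{j-2}\,d\tau,\qquad j\ge2.
\]
Hence $A_q=1+V\,\E[\pm(w\cdot b-\tau)_+]$ for a random neuron with $\|w\|_1\le1$ and $\tau\in[0,1]$, where $1\le V\le\Lambda^{CD}$.

We now sample $W$ independent neurons, as in the argument of Maurey and Barron \cite{Bar}. The expected squared $L^2(\mu)$ distance to $A_q$ is at most $V^2/W$, which proves (i). Both $A_q$ and the sampled network are $V$-Lipschitz in the maximum norm. Hoeffding's inequality on a net with $(CV/\epsilon)^N$ points shows that $W=CN(V/\epsilon)^2\log(V/\epsilon)$ suffices for (ii).

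For (iii), we compute $y_0=b\xi$ and $y_{j+1}=b\Gamma y_j$, and accumulate the terms $\gamma_j\langle\xi,y_j\rangle$. Applying $\Gamma$ by the fast Fourier transform takes $O(N\log n)$ weights. A product of two numbers in $[-1,1]$ can be computed within $\eta$ using $O(\log(1/\eta))$ weights and layers \cite[Proposition~3]{Yar}. Suppose every product is computed within $\eta=\epsilon/(2\sqrt d\,(q+1)^23^q)$. Since $b\Gamma$ is a contraction, the error in $y_j$ has norm at most $j\sqrt d\,\eta$, and the output is within $\epsilon/2$ of $A_q$. All factors are bounded by $2\sqrt N$. After rescaling, each step costs $O(N\log(N/\eta))=O(N(D+\log n))$ weights, including those that carry $b$ forward. There are $O(D)$ steps.
\end{proof}

The uniform norm, used in the theorem of \cite{KLY}, adds one term to the exponent.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, with $\epsilon_0$ decreased if necessary, the least $W$ for which some $h\in\mathcal R_W$ is within $\epsilon$ of $\Aeff$ on all of $\mathcal A$ satisfies
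\[
\log W\asymp\log n+D\log\Lambda,
\]
with constants depending only on $d$ and $\kappa_0$. The same holds for ReLU networks with one hidden layer.
\end{corollary}

\begin{proof}
By the two theorems it suffices to show $W\ge n/4$. Suppose $W+1\le n/4$, and order the coordinates so that $\xi_1^2\ge1/d$. Fields that depend only on $\lfloor x_1/2\rfloor$ form a cube of dimension $n/2$, whose center is the constant $\bar a=(1+1/\kappa)/2$. Intersect it with the affine space on which the mean of $a$ and all $w_i\cdot a$ take their values at the center. A vertex $a$ of the intersection has at least $n/4$ extreme coordinates, and $h(a)=h(\bar a)$.

For this layered field, $\Aeff(a)=\xi_1^2/R+(1-\xi_1^2)\bar a$, where $R$ is the mean of $1/a_e$ over edges in direction $e_1$. Now $R-1/\bar a$ is the mean of $(a_e-\bar a)^2/(a_e\bar a^2)$, which is at least $(1-1/\kappa_0)^2/16$. Hence $\Aeff(\bar a)-\Aeff(a)>2\epsilon_0$ for small $\epsilon_0$, a contradiction.
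\end{proof}

\section{Conclusion}\label{sec:concl}

For $d\ge2$, in the range \eqref{eq:range} and for the worst coefficient law, the logarithm of the width that one hidden layer needs for the effective conductance has order $\sqrt\kappa\,\log(1/\epsilon)\log\log n$. Refining the grid alone makes the width grow without bound, but only polylogarithmically. Accuracy at the level of the mesh size, or a contrast that grows like a power of $n$, makes it superpolynomial, while deep networks keep polynomial size. We have not determined the width for independent coefficients. Nor do we know whether a bounded number of hidden layers gives polynomial size at fixed contrast and accuracy $1/n$.

\newpage
\appendix
\section*{Supplementary material: Proof of the lower bound}

Order the coordinates so that $\xi_1^2\ge1/d$. If $d=1$, put $m=1$ and $\rho=\sqrt2$. If $d\ge2$, let $L$ be the largest integer with $m:=32\cdot4^{L+2}\le n^{1/10}$, and put $\rho=L/2$. For large $n_0$ we have $\rho\ge\sqrt\Lambda\ge\sqrt2$ in both cases.

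The construction has three further parameters, chosen later: a number $\lambda\in(0,1]$, an integer $Z\ge2$, and a power of two $k$ with $\ell:=n/k\ge16m$.

\subsection*{The random medium}

\emph{Geometry.} Cut the torus along $x_1$ into $k$ strips of length $\ell$. In the local coordinate $0\le x_1<\ell$, the \emph{core} of a strip is $\ell/4\le x_1<3\ell/4$. The remaining sites form the \emph{buffer}, where $a=1$. Each core contains \emph{switches}, and each switch has four \emph{gates}, indexed by $\nu\in\Z_4=\{0,1,2,3\}$.

If $d=1$, the core is one switch, and its gates are four consecutive intervals of $\ell/8$ sites.

If $d\ge2$, the field depends only on $(x_1,x_2)$. It has period $2m$ in $x_2$ and is invariant under $x_2\mapsto-1-x_2$, so we describe it for $0\le x_2<m$. Tile the core by square cells of side $32$, with local coordinates $y\in\{-16,\dots,15\}^2$. Each cell is a switch. Its \emph{wires} consist of the sites with $y_1y_2=0$, and gate $\nu$ consists of the wire sites with $\|y\|_\infty\in\{2\nu+1,2\nu+2\}$. Put $a=1$ on wire sites outside the gates, and $a=\lambda$ on core sites outside the wires.

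Let $\mathcal S$ be the set of all switches. For $t\in[0,1]^{\mathcal S\times\Z_4}$, complete the field $a(t)$ by giving gate $\nu$ of switch $z$ the value $\lambda+(1-\lambda)t_{z\nu}$. The map $t\mapsto a(t)$ is affine, and $a(t)\in\mathcal A$ if $\lambda\ge1/\kappa$.

\emph{Splitting the field.} For $\alpha,\beta\in\Z_4^{\mathcal S}$ define
\[
(X_\alpha)_{z\nu}=\tfrac14\mathbf 1[\nu\notin\{\alpha_z,\alpha_z+1\}],\quad
(Y_\beta)_{z\nu}=\tfrac14\mathbf 1[\nu\ne\beta_z],\quad
\theta_{\alpha\beta}=X_\alpha+Y_\beta .
\]
Switch $z$ is \emph{off}, written $s_z=-1$, if $\beta_z-\alpha_z\in\{0,1\}$. In that case $\theta_{\alpha\beta}$ vanishes on exactly one of its gates, which we call closed. Otherwise the switch is \emph{on}, $s_z=1$, and $\theta_{\alpha\beta}\ge1/4$ on all four gates. Up to relabeling, this function on $\Z_4\times\Z_4$ is the gadget used in \cite{GoP}.

\emph{The two types.} If $d=1$, a strip of type $0$ has its switch on, and a strip of type $1$ has it off.

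If $d\ge2$, choose a level $j$ uniformly from $\{3,\dots,L+2\}$. Tile the core by boxes of $4^j\times4^j$ cells. Each box consists of $4\times4$ \emph{pixels}, which are the boxes of level $j-1$; number their rows and columns $0,1,2,3$. All switches of a pixel share one state. Columns $0$ and $3$ are on. In columns $1$ and $2$, rows $0$ and $3$ are off. The central $2\times2$ pixels are set by a fair coin, independently in each box:
\begin{itemize}
\item in type $0$, one of the two central rows is on and the other is off;
\item in type $1$, one of the two central columns is on and the other is off.
\end{itemize}
With $\bullet$ for on, one outcome of each type is
\[
\text{type }0:\ \begin{matrix}\bullet&\circ&\circ&\bullet\\\bullet&\bullet&\bullet&\bullet\\\bullet&\circ&\circ&\bullet\\\bullet&\circ&\circ&\bullet\end{matrix}
\qquad\qquad
\text{type }1:\ \begin{matrix}\bullet&\circ&\circ&\bullet\\\bullet&\bullet&\circ&\bullet\\\bullet&\bullet&\circ&\bullet\\\bullet&\circ&\circ&\bullet\end{matrix}
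\]
A single pixel has the same law in both types.

For $p\in[0,1]$, make the strips independent, each of type $1$ with probability $p$. Given the states, choose the pairs $(\alpha_z,\beta_z)$ independently and uniformly among the eight pairs that produce $s_z$. Call the resulting law of $(\alpha,\beta)$ $\pi_p$. Both of its marginals are uniform. Let $\pi_{\rm ind}$ be the law under which $\alpha$ and $\beta$ are uniform and independent.

\emph{Smoothing.} Fix a probability density $\varphi$ that is the square of a smooth function supported in $[0,1]$. Then $\mathcal I=\int(\varphi')^2/\varphi$ is finite. Put
\[
M=Z^3,\qquad\omega=\frac1{ZM}\sum_{j=1}^M\omega^j\in[0,1/Z]^{\mathcal S\times\Z_4},
\]
where all coordinates of all $\omega^j$ are independent with density $\varphi$, and independent of everything else. We write $\E_p$ for expectation with $(\alpha,\beta)\sim\pi_p$ and $a=a(\theta_{\alpha\beta}+\omega)$.

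\subsection*{The conductance has high degree}

Define the resistance $R$ of a strip by
\begin{equation}\label{eq:R}
\frac1R=\frac\ell m\min_v\sum_ea_e(\nabla v)_e^2 .
\end{equation}
The sum is over the edges of the rectangle $\{0,\dots,\ell\}\times\{0,\dots,m-1\}$, with $v=0$ on the left column and $v=1$ on the right column. Comparison with constant fields gives $1\le R\le1/\lambda$.

\begin{lemma}\label{lem:gap}
There is an absolute constant $C_0\ge1$ such that $R\le C_0$ in type $0$, and $R\ge1/(C_0\lambda)$ in type $1$ if $\lambda\ge1/Z$.

Moreover, let $\kappa_1=2C_0^2$. There is $c_1=c_1(\kappa_0)\in(0,1]$ such that, whenever $\kappa\ge\kappa_0$ and $Z\ge\max(\kappa,\kappa_1)$, some $\lambda\in[1/\kappa,1]$ satisfies
\begin{equation}\label{eq:gap}
|\E_1R-\E_0R|\ge c_1\kappa .
\end{equation}
If $\kappa_0\ge\kappa_1$, one can take $c_1=1/(2C_0)$.
\end{lemma}

\begin{proof}
For $d=1$, $R$ is the mean of $1/a_e$. It is at most $4$ in type $0$. In type $1$ at least $\ell/16$ edges have $a_e\le2\lambda$, so $R\ge1/(32\lambda)$. Now let $d\ge2$, and let $J=4^{j-1}\ge16$ be the side of a pixel in cells.

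\emph{Type $0$.} In each row of boxes we draw $J$ paths along the wires. Path $i\in\{0,\dots,J-1\}$ enters each box in cell row $i$ and runs to cell column $i$. It climbs to cell row $J+i$ or $2J+i$, whichever is on, and runs to cell column $3J+i$. There it returns to cell row $i$ and leaves the box. In the buffer it runs straight.

Path $i$ uses only wires whose index is $i$ modulo $J$, so the paths share no edges. There are $m/128$ paths in all. Each has at most $2\ell$ edges, all with $a_e\ge1/4$, so by Cauchy--Schwarz it carries energy at least $1/(8\ell)$. Hence $R\le2^{10}$.

\emph{Type $1$.} We construct a test function. Identify each site with the center of its unit square, and give each box coordinates $(y_1,y_2)\in[0,4]^2$ in units of pixels. Let $\psi$ increase linearly from $0$ at $-1/4$ to $1$ at $1/4$, and be constant on either side. Let $\chi(y_2)=\min(1/2,y_2,4-y_2)$. Number the columns of boxes $i=0,\dots,J'-1$, where $J'=\ell/(256J)$. On a box in column $i$ put
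\[
U=\frac{i+\psi\big(y_1-2\mp\chi(y_2)\big)}{J'},
\]
with the upper sign if central column $1$ is on, and the lower sign otherwise. Put $U=0$ to the left of the core and $U=1$ to its right. The pieces match on the sides of the boxes, and $U$ is $C/\ell$-Lipschitz. The set where $U$ varies stays a quarter of a pixel away from the on pixels and the buffer. Thus $U$ is locally constant at all points at maximum-norm distance less than $128$ from them.

Call a site \emph{live} if it lies in the buffer, or on a wire but not in a closed gate. Call an edge \emph{strong} if it has a live endpoint. All other edges have $a_e\le2\lambda$. In an off cell the closed gate splits the live sites into a central piece and four arms. These are at graph distance at least $3$ from each other, so their strong edges have no common endpoint. An arm can join only the facing arm of the next cell. Hence a connected set of strong edges that stays in off cells has diameter at most $32$.

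Consider a connected component of the graph of strong edges. Either it has diameter at most $32$, or all its sites are within distance $33$ of an on cell or the buffer. In the second case, which includes every component that meets the buffer, $U$ is constant on it. Define $v$ on each component as the value of $U$ at one of its sites. Then $v$ has the required boundary values, $|v-U|\le C/\ell$, and $\nabla v=0$ on strong edges. There are $O(m\ell)$ other edges, and on them $|\nabla v|\le C/\ell$. By \eqref{eq:R}, $1/R\le C\lambda$.

\emph{Proof of \eqref{eq:gap}.} Put $\Phi(\lambda)=\E_1R-\E_0R$. For $\kappa\ge\kappa_1$ the two bounds give $\Phi(1/\kappa)\ge\kappa/(2C_0)$.

For $\kappa<\kappa_1$ we use analyticity in the contrast, a classical tool in the theory of composites \cite{GP}. Each $a_e$ is a fixed convex combination of $1$ and $\lambda$. If $\operatorname{Re}\lambda>0$, then $\operatorname{Re}a_e\ge\min(1,\operatorname{Re}\lambda)$. So the Euler--Lagrange system of \eqref{eq:R} has a unique solution $v$, which is holomorphic in $\lambda$. Testing it with $\bar v-v$ gives $\sum a_e(\nabla v)_e^2=\sum a_e|(\nabla v)_e|^2$. Since $\sum|(\nabla v)_e|^2\ge m/\ell$, we get $\operatorname{Re}(1/R)\ge\min(1,\operatorname{Re}\lambda)$. Therefore $\Phi$ is holomorphic in the right half-plane, with
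\[
|\Phi(\lambda)|\le\frac2{\min(1,\operatorname{Re}\lambda)},\qquad|\Phi(1/\kappa_1)|\ge1 .
\]
By Montel's theorem the holomorphic functions with these two properties form a compact family. None of them vanishes identically on $[1/\kappa_0,1]$. So $\max_{[1/\kappa_0,1]}|\Phi|$ is bounded below by a positive number depending only on $\kappa_0$. Since $\kappa<\kappa_1$, this gives \eqref{eq:gap}.
\end{proof}

The buffers make the strips act as resistors in series, up to an exponentially small error.

\begin{lemma}\label{lem:series}
Let $\lambda\ge1/\kappa\ge n^{-2/3}$. For every $t\in[0,1]^{\mathcal S\times\Z_4}$,
\[
\Big|\Aeff(a(t))-\frac{\xi_1^2\,k}{R_1+\dots+R_k}-\frac1k\sum_{i=1}^kE_i\Big|\le12n^2e^{-\ell/(4m)},
\]
where $R_i$ is the resistance of strip $i$, and $E_i$ depends only on the gates of strip $i$.
\end{lemma}

\begin{proof}
For $d=1$ this is an identity with $E_i=0$. Let $d\ge2$. By convexity we may take the minimizer $u$ to depend only on $(x_1,x_2)$ and to have period $2m$ in $x_2$. The directions $i\ge3$ contribute $\xi_i^2$ times the mean of $a$, which we include in the $E_i$. It remains to treat the energy on $(\Z/n\Z)\times(\Z/2m\Z)$, normalized by $2mn$.

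Let $\eta(x_1)\in\R^{2m}$ be the column $u(x_1,\cdot)$ minus its mean. The negative Laplacian $-\Delta_2$ of a cycle of length $2m$ has spectral gap at least $4/m^2$. Comparison with $u=0$ gives $\sum(\nabla u)^2\le\sum(\nabla u+\xi)^2\le2mn\kappa$. Hence $|\eta(x_1)|^2\le m^3n\kappa/2\le n^2$ in the Euclidean norm.

Place a strip boundary at $x_1=0$ and put $b=\ell/4-1\ge\ell/8$. For $|x_1|<b$ the function $u$ is discrete harmonic, so $\eta(x_1+1)+\eta(x_1-1)=(2-\Delta_2)\eta(x_1)$. It follows that
\[
|\eta(x_1+1)|+|\eta(x_1-1)|\ge(2+4/m^2)|\eta(x_1)|\ge2\cosh(1/m)\,|\eta(x_1)| .
\]
By the maximum principle $|\eta(x_1)|\le n\cosh(x_1/m)/\cosh(b/m)$, and so $|\eta(0)|\le2ne^{-\ell/(8m)}$.

Replace $u$ by its column mean on each of the $k$ boundary columns. Since $u$ is the minimizer, the energy increases by exactly the energy of the change. This is at most $6k\cdot4n^2e^{-\ell/(4m)}/(2mn)\le12n^2e^{-\ell/(4m)}$. Up to this error we may therefore minimize over functions that are constant on each boundary column.

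For such functions let $y_i\ell$ be the increase of $u+\xi_1x_1$ across strip $i$. The only constraint is $\sum y_i=k\xi_1$. The minimal energy in strip $i$, divided by $2m\ell$, is a quadratic form in $(y_i,\xi_2)$. By the reflection symmetry it is even in $\xi_2$. For $\xi_2=0$ the minimizer is symmetric, so the edges across the mirror lines carry no energy and the problem reduces to \eqref{eq:R}. The form thus equals $y_i^2/R_i$ plus a multiple of $\xi_2^2$, which we include in $E_i$. Finally, the constrained minimum of $k^{-1}\sum y_i^2/R_i$ is $\xi_1^2k/\sum R_i$.
\end{proof}

We now fix the parameters. Put $c_2=c_1e^{-2(C_0+1)}/(4d)$. Let $r$ be the largest even integer with $(c_2/2)^r\ge10\epsilon$. Let $k$ be the least power of two with $k\ge2\kappa r/c_1$, and put $q=\lfloor c_2r\sqrt\kappa/5\rfloor$. For small $\epsilon_0$ we have $2\le r\le\log(1/\epsilon)$ and
\begin{equation}\label{eq:q}
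q+1\ge c_3D,
\end{equation}
where $c_3>0$ depends only on $c_2$. Set
\[
c=c_3/50,\qquad Z=\lfloor\Lambda^{cD}\rfloor .
\]
We have $\kappa\le D^2$ and $\log(1/\epsilon_0)\le\log(1/\epsilon)\le D$. So for small $\epsilon_0$, the integer $Z$ exceeds $\kappa$, $\kappa_1$, $\log(8/\epsilon)$ and any prescribed absolute constant.

The condition $D\le n^{1/3}$ gives $\kappa\le n^{2/3}$ and $k\le4n^{2/3}/(c_1\log(1/\epsilon))$. Hence $\ell/m\ge(c_1/4)n^{1/5}\log(1/\epsilon)$. For large $n_0$ this ensures $\ell\ge16m$ and makes the error in Lemma~\ref{lem:series} at most $\epsilon$. Lastly, we choose $\lambda$ as in \eqref{eq:gap}.

The next lemma uses Markov's inequality in the way it is used for Boolean functions in \cite{NS}.

\begin{lemma}\label{lem:degree}
The function $f(p)=\E_p\Aeff$ has uniform distance at least $4\epsilon$ on $[0,1]$ from every polynomial of degree at most $q$.
\end{lemma}

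\begin{proof}
Let $\mathcal L_p(y)=\E_pe^{-yR}=(1-p)\mathcal L_0(y)+p\mathcal L_1(y)$. The $R_i$ are independent and identically distributed, so
\[
g(p):=\E_p\frac k{\sum_iR_i}=k\int_0^\infty\mathcal L_p^k\,dy,\qquad
g^{(r)}(p)=\frac{k\cdot k!}{(k-r)!}\int_0^\infty(\mathcal L_1-\mathcal L_0)^r\mathcal L_p^{k-r}\,dy .
\]
The last integrand is nonnegative because $r$ is even.

Take $y\in[r/k,2r/k]$ and $p\in[0,1/\kappa]$. Then $y\kappa\le c_1$. Since $0\le e^{-yR}-1+yR\le y^2\kappa^2/2$, inequality \eqref{eq:gap} gives
\[
|\mathcal L_1(y)-\mathcal L_0(y)|\ge c_1\kappa y/2\ge c_1\kappa r/(2k).
\]
Also $\E_pR\le C_0+1$, so $\mathcal L_p(y)^{k-r}\ge e^{-2r(C_0+1)}$ by Jensen's inequality. Together with $k!/(k-r)!\ge(k/2)^r$, this yields $\xi_1^2g^{(r)}\ge(c_2\kappa r)^r$ on $[0,1/\kappa]$. Let $\delta^r$ denote the $r$-th forward difference at $0$ with step $1/(\kappa r)$. By the mean value theorem, $\xi_1^2\,\delta^rg\ge c_2^r$.

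Suppose that $|f-P|<4\epsilon$ on $[0,1]$ with $\deg P\le q$. Then $|P|\le2$ there. V.~A. Markov's inequality \cite{Riv} implies $\max_{[0,1]}|P^{(r)}|\le\frac{(2q^2)^r}{r!}\max_{[0,1]}|P|$. Therefore
\[
|\delta^rP|\le2\Big(\frac{2eq^2}{\kappa r^2}\Big)^r\le2(c_2/4)^r\le c_2^r/8 .
\]
Each $\E_pE_i$ is affine in $p$. By Lemma~\ref{lem:series}, $\xi_1^2g-P$ is then within $5\epsilon$ of an affine function. Since $r\ge2$, we get $|\delta^r(\xi_1^2g-P)|\le5\epsilon\,2^r\le c_2^r/2$. The three estimates contradict each other.
\end{proof}

\subsection*{Shallow networks have low degree}

We regard functions of $(\alpha,\beta)$ as matrices. The first step is a version of the spectral computation in the pattern matrix method \cite{She,LZ}. The hidden scale enters here.

\begin{lemma}\label{lem:spectral}
For every real matrix $F$, the function $p\mapsto\E_pF$ is within
\[
4\rho^{-q-1}\sqrt{\operatorname{rank}F}\;\|F\|_{L^2(\pi_{\rm ind})}
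\]
of a polynomial of degree at most $q$, uniformly on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the $4\times4$ matrix with all entries $1/4$. Let $G$ have entry $-1/4$ at off pairs and $1/4$ at on pairs. Given $s_z$, the law of $(\alpha_z,\beta_z)$ is $\frac14(\Pi+s_zG)$. The matrix $G$ is circulant with eigenvalues $0,0,(-1\pm\mathrm i)/2$. So it has operator norm $2^{-1/2}$, and $\Pi G=G\Pi=0$.

For a set $S$ of switches of one strip, let $\kappa_p(S)=\E_p\prod_{z\in S}s_z$. This correlation is affine in $p$, and we extend it to complex $p$. Expanding the product over switches gives
\[
\pi_p=4^{-|\mathcal S|}K_p^{\otimes k},\qquad
K_p=\sum_S\kappa_p(S)\,G^{\otimes S}\otimes\Pi^{\otimes S^c},
\]
where $S^c$ is the complement within the strip. Different terms act on mutually orthogonal subspaces. Hence $\|K_p\|_{\rm op}=\max_S2^{-|S|/2}|\kappa_p(S)|$.

We claim that $\|K_p\|_{\rm op}\le1$ whenever $|2p-1|\le\rho$. The empty set contributes $1$. For $d=1$ the only other set has $\kappa_p(S)=1-2p$, so the claim holds.

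Let $d\ge2$ and $S\ne\emptyset$, and let $N_j$ be the number of boxes of level $j$ that meet $S$. If $N_j=N_{j-1}$, then $S$ meets at most one pixel of each level $j$ box. Given the level $j$, the states on $S$ then have the same law in both types. The sequence $N_j$ is nonincreasing and lies between $1$ and $|S|$, so this happens for all but at most $|S|-1$ levels. Thus $|\kappa_1(S)-\kappa_0(S)|\le2(|S|-1)/L$, and
\[
|\kappa_p(S)|\le1+|p-\tfrac12|\,\frac{2(|S|-1)}L\le\frac{|S|+1}2\le2^{|S|/2}.
\]
This proves the claim.

The nuclear norm of $F$ is at most $\sqrt{\operatorname{rank}F}$ times its Frobenius norm, and the latter equals $4^{|\mathcal S|}\|F\|_{L^2(\pi_{\rm ind})}$. So the polynomial $\E_pF$ is bounded by $\sqrt{\operatorname{rank}F}\,\|F\|_{L^2(\pi_{\rm ind})}$ on the disc $|2p-1|\le\rho$. Expand it in powers of $2p-1$ and truncate at degree $q$. Cauchy's estimates and $(1-1/\rho)^{-1}\le4$ finish the proof.
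\end{proof}

It remains to show that a ridge sum is close to a matrix of low rank. The individual terms may be huge and cancel, so every estimate must be made in terms of the whole sum. Zhu and Ren \cite{ZR} deal with this by a test, built from derivatives of a product weight, that sends each ridge function to a matrix of rank at most one. Our switches must be surely on or off, and we use a different argument. It separates groups of nearly parallel directions by differential operators, a classical device for ridge sums \cite{DS}.

For a function $h$ of $t$ define
\[
F_{\alpha\beta}=\E\,h(\theta_{\alpha\beta}+\omega),\qquad
\mathfrak m_{\alpha\beta}=\Big(\E\,h\big(\tau\theta_{\alpha\beta}+(1-\tau)\theta_{\alpha'\beta'}+\omega\big)^2\Big)^{1/2}.
\]
Here $(\alpha,\beta)$ is fixed. The variables $\omega$, $(\alpha',\beta')\sim\pi_{\rm ind}$ and $\tau$, uniform on $[0,1]$, are independent.

\begin{lemma}\label{lem:rank}
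Let $Z$ exceed a sufficiently large absolute constant, and let $h$ be a sum of at most $Z$ ridge functions of $t$ with locally bounded Borel profiles. There are a matrix $\tilde F$ of rank at most $Z^{20}$ and a set $\mathcal B$ of pairs such that
\[
\tilde F=0\ \text{ on }\mathcal B,\qquad|F-\tilde F|\le e^{-Z}\mathfrak m\ \text{ outside }\mathcal B .
\]
The set $\mathcal B$ has probability at most $e^{-2Z}$ under every law with uniform marginals.
\end{lemma}

\begin{proof}
\emph{Step 1: derivatives of the smoothed sum.} A constant is a ridge function in any direction, so we may assume that all directions $w_i$ are nonzero. Then
\[
H(t):=\E\,h(t+\omega)=\sum_i\tilde g_i(w_i\cdot t)
\]
with smooth $\tilde g_i$. Put $\mathfrak h(t)=(\E\,h(t+\omega)^2)^{1/2}$. For Euclidean unit vectors $v_1,\dots,v_M$, move the $j$-th derivative onto the density of $\omega^j$. This gives
\[
\partial_{v_1}\cdots\partial_{v_M}H(t)=(-ZM)^M\,\E\Big[h(t+\omega)\prod_{j=1}^M\sum_{z,\nu}(v_j)_{z\nu}\frac{\varphi'}{\varphi}(\omega^j_{z\nu})\Big].
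\]
The $M$ sums are independent. Each has second moment $\mathcal I\le Z^2$, because its terms are independent and centered. By Cauchy--Schwarz, the derivative is at most $(Z^2M)^M\mathfrak h(t)$ in absolute value.

Fix an orthonormal basis of the span of the $w_i$. It has at most $Z$ elements. For any vector $v$, let $|v|_\infty$ be the largest absolute inner product of $v$ with a basis vector. Choose $\zeta$ in the span with independent coordinates uniform in $[-1,1]$. For each $i$, the event $|\zeta\cdot w_i|<|w_i|_\infty/(2Z)$ has probability at most $1/(2Z)$. Fix a $\zeta$ that avoids all these events. After rescaling each $w_i$ and its profile,
\[
\zeta\cdot w_i=1,\qquad|w_i|_\infty\le2Z .
\]

For a polynomial $P(w)$ in the coordinates of this basis, let $\|P\|_1$ be the sum of its absolute coefficients. This norm is submultiplicative. If $\deg P\le M$, then
\begin{equation}\label{eq:master}
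\Big|\sum_i\tilde g_i^{(M)}(w_i\cdot t)\,P(w_i)\Big|\le\|P\|_1\,(Z^3M)^M\,\mathfrak h(t).
\end{equation}
Indeed, for a monomial of degree $M$ the sum is a partial derivative of $H$ of order $M$. A monomial of lower degree can be multiplied by a power of $\zeta\cdot w$. This does not change its values at the $w_i$, and multiplies its norm by at most $Z^M$.

\emph{Step 2: clusters.} Join $i$ and $j$ if $|w_i-w_j|_\infty\le Z^{-8}$, and call the connected components clusters. For a cluster $I$ put $H_I(t)=\sum_{i\in I}\tilde g_i(w_i\cdot t)$, and let $w_I$ be one of its directions. We claim that
\begin{equation}\label{eq:cluster}
|\partial_v^MH_I(t)|\le M!\,e^{-M}\,\mathfrak h(t)\qquad\text{if }|v|_\infty\le4Z\text{ and }|w_I\cdot v|\le\tfrac12Z^{-4}.
\end{equation}

For $i\in I$ and $j\notin I$, some coordinate of $w_i-w_j$ exceeds $Z^{-8}$ in absolute value. It yields an affine function $l_{ij}$ with $l_{ij}(w_i)=1$, $l_{ij}(w_j)=0$ and $\|l_{ij}\|_1\le3Z^9$. The polynomial
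\[
P_I=1-\prod_{i\in I}\Big(1-\prod_{j\notin I}l_{ij}\Big)
\]
equals $1$ at the directions in $I$ and $0$ at all others. It has degree at most $Z^2$ and norm at most $Z^{10Z^2}$.

Let $v$ be as in \eqref{eq:cluster} and put $y_i=w_i\cdot v$. For $i\in I$ we have $|w_i-w_I|_\infty\le Z^{-7}$, so $|y_i|\le\frac12Z^{-4}+4Z^{-5}\le Z^{-4}$. Let $Q(y)$ be the remainder of $y^M$ on division by $\prod_{i\in I}(y-y_i)$. In Newton's form, $Q$ is a sum over $0\le j<|I|$ of a $j$-th divided difference of $y^M$ times $j$ factors $y-y_i$. The divided difference is at most $\binom MjZ^{-4(M-j)}$ in absolute value. Each polynomial $w\mapsto w\cdot v-y_i$ has norm at most $4Z^2+1\le Z^3$. Hence $\|Q(w\cdot v)\|_1\le2^MZ^{-4M+7Z}$.

Apply \eqref{eq:master} to $P_I(w)Q(w\cdot v)$, whose degree is at most $Z^2+Z\le M$. Since $Q(y_i)=y_i^M$ for $i\in I$, the sum on the left is $\partial_v^MH_I(t)$. Therefore
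\[
|\partial_v^MH_I(t)|\le Z^{11Z^2}(2M/Z)^M\,\mathfrak h(t)\le M!\,Z^{11Z^2}(2e/Z)^M\,\mathfrak h(t).
\]
As $M=Z^3$, this proves \eqref{eq:cluster} for large $Z$.

\emph{Step 3: classes of rows and columns.} Let $\bar X$ be the mean of $X_\alpha$ for uniform $\alpha$. Call a row $\alpha$ typical if $|X_\alpha-\bar X|_\infty\le Z$. The blocks of $X_\alpha$ belonging to different switches are independent and have Euclidean norm at most $1/2$. By Hoeffding's inequality, the fraction of atypical rows is at most $2Ze^{-2Z^2}$.

For each cluster $I$, the values $w_I\cdot X_\alpha$ of typical rows lie in an interval of length $4Z^3$. Cutting it into pieces of length $Z^{-4}/4$ divides the typical rows into at most $Z^8$ classes. Discard a row if it is atypical, or if for some $I$ its class contains less than a fraction $e^{-Z^2}$ of all rows. The discarded fraction is at most $2Ze^{-2Z^2}+Z^9e^{-Z^2}\le e^{-2Z}/2$.

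Treat the columns in the same way, using $Y_\beta$. Let $\mathcal B$ be the set of pairs whose row or column is discarded. It has the stated probability.

\emph{Step 4: the matrix.} Fix a cluster $I$ and a rectangle formed by one of its row classes and one of its column classes. If $(\alpha,\beta)$ and $(\alpha',\beta')$ lie in the rectangle, then $v=\theta_{\alpha\beta}-\theta_{\alpha'\beta'}$ satisfies the conditions in \eqref{eq:cluster}. So the Taylor polynomial of $H_I$ of degree $M-1$ at $\theta_{\alpha'\beta'}$ approximates $H_I(\theta_{\alpha\beta})$ within
\[
Me^{-M}\int_0^1\mathfrak h\big(\tau\theta_{\alpha\beta}+(1-\tau)\theta_{\alpha'\beta'}\big)\,d\tau .
\]
Average this Taylor polynomial over $(\alpha',\beta')$ in the rectangle. The result is a sum over $i\in I$ of polynomials of degree less than $M$ in $w_i\cdot X_\alpha+w_i\cdot Y_\beta$. On the rectangle it therefore has rank at most $|I|M$.

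Extend these matrices by zero and add them over all rectangles and clusters. Then set the discarded rows and columns to zero, and call the result $\tilde F$. Its rank is at most $Z^{16}\cdot ZM=Z^{20}$. A pair outside $\mathcal B$ lies, for each cluster, in a rectangle of $\pi_{\rm ind}$-probability at least $e^{-2Z^2}$. For such a pair, Cauchy--Schwarz gives
\[
|F_{\alpha\beta}-\tilde F_{\alpha\beta}|\le ZMe^{-M}e^{2Z^2}\mathfrak m_{\alpha\beta}\le e^{-Z}\mathfrak m_{\alpha\beta}.\qedhere
\]
\end{proof}

\subsection*{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:degree} and the Hahn--Banach theorem, there is a signed measure $\sigma$ on $[0,1]$ of total variation $1$ that annihilates all polynomials of degree at most $q$ and satisfies
\[
\int\E_p\Aeff\,d\sigma(p)\ge4\epsilon .
\]
Put $\pi_*=\int\pi_p\,d|\sigma|(p)$. This law has uniform marginals.

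We define $\mu$ as the equal mixture of four laws of $a(t)$. The pair $(\alpha,\beta)$ is drawn from $\pi_*$ or from $\pi_{\rm ind}$, and in either case
\[
t=\theta_{\alpha\beta}+\omega\qquad\text{or}\qquad t=\tau\theta_{\alpha\beta}+(1-\tau)\theta_{\alpha'\beta'}+\omega .
\]
All coordinates of $t$ lie in $[0,1]$, so $\mu$ is supported in $\mathcal A$. It does not depend on the network.

Suppose that $h\in\mathcal R_Z$ and $\|h-\Aeff\|_{L^2(\mu)}\le\epsilon$. Then $\|h\|_{L^2(\mu)}\le2$. Under each of the four laws, $h$ has $L^2$ norm at most $4$, and $h-\Aeff$ has $L^2$ norm at most $2\epsilon$.

Since $a(t)$ is affine, Lemma~\ref{lem:rank} applies to $t\mapsto h(a(t))$. Both $F$ and $\mathfrak m$ have $L^2$ norm at most $4$ under $\pi_*$ and under $\pi_{\rm ind}$. Hence
\[
\|\tilde F\|_{L^2(\pi_{\rm ind})}\le8,\qquad
\|F-\tilde F\|_{L^1(\pi_*)}\le4e^{-Z}+4\,\pi_*(\mathcal B)^{1/2}\le8e^{-Z}\le\epsilon .
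\]
Using Lemma~\ref{lem:spectral} for $\tilde F$, we obtain
\[
4\epsilon\le\int\E_p\Aeff\,d\sigma\le2\epsilon+\epsilon+\int\E_p\tilde F\,d\sigma\le3\epsilon+32Z^{10}\rho^{-q-1}.
\]
By \eqref{eq:q}, this means $32Z^{10}\ge\epsilon\rho^{c_3D}$.

We may assume that $c_3\sqrt\kappa\log\rho\ge2$. For $d\ge2$ this holds when $n_0$ is large. For $d=1$ it holds when $\kappa_0$ exceeds an absolute constant, because $c_3$ is absolute once $\kappa_0\ge\kappa_1$. It follows that $\epsilon\rho^{c_3D}\ge\rho^{c_3D/2}$.

On the other hand, $\Lambda\le\rho^2$ and $c=c_3/50$ give $Z^{10}\le\rho^{2c_3D/5}$. Thus $32\ge\rho^{c_3D/10}$. This is false for small $\epsilon_0$, since $\rho\ge\sqrt2$ and $D\ge\log(1/\epsilon_0)$. So no such $h$ exists.
\end{proof}

\end{document}
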